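# A SHORT PROOF THAT MULTI-GRID RESTRICTION PRESERVES NONNEGATIVE UNIMODALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-grid algorithm of Ang, Gillis, Vandaele and De Sterck for Nonnegative Unimodal Matrix Factorization (NuMF) rests on one theorem. It says that their three-point restriction operator, which halves the grid, maps a nonnegative unimodal vector to another such vector, with the peak near half its original index. We prove this theorem, including the location of the peak, from a single identity between finite differences. The proof is elementary and treats even and odd peak positions together.

**Index Terms**— Unimodality, restriction operator, multi-grid method, Nonnegative Matrix Factorization

## 1. INTRODUCTION

NuMF [1] approximates a nonnegative matrix by a product $\mathbf{WH}$, where $\mathbf H\ge 0$ and each column of $\mathbf W$ is nonnegative unimodal (Nu). We use the notation of [1], with $[m]=\{1,\dots,m\}$.

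**Definition 1 (Nu vectors)** *For $p\in[m]$, the set $\mathcal U_+^{m,p}$ consists of the nonnegative vectors $\mathbf x\in\mathbb R^m$ with*

$$x_1\le\dots\le x_p\ge\dots\ge x_m .$$

*Such a vector is called Nu, and $p$ is a peak of it. We write $\mathcal N_+^{m,p}=\mathcal U_+^{m,p}\cup\,\mathcal U_+^{m,p+1}$, where $\mathcal U_+^{m,m+1}$ is empty.*

Thus a nonnegative vector lies in $\mathcal N_+^{m,p}$ exactly when it is nondecreasing up to index $p$ and nonincreasing from index $p+1$. The step from $p$ to $p+1$ is free.

The peaks of the columns of $\mathbf W$ are unknown, and the algorithm of [1] looks for them on a coarse grid. This is justified by [1, Theorem 1], which shows that restriction to the coarse grid preserves Nu. That theorem is the subject of this note. NuMF is also treated in the thesis [2], but our comparison is only with the proof printed in [1].

Preservation of unimodality is classically studied through sign changes; see [3], and [4] for recent work. In particular, convolution with a log-concave probability sequence without internal zeros preserves unimodality [5]. The weights $(b,a,b)$ used in [1] are log-concave only when $a\ge b$, so this result does not cover the whole theorem.

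**Contributions.** We give a self-contained proof of [1, Theorem 1] that is shorter than the original; we know of no simpler one. The use of the sets $\mathcal N_+^{m,p}$ comes from [1], and looking at the signs of differences is standard. The step we add is to round the peak to an even index, in the direction of its larger neighbor. After this, the theorem can be read off from one identity.

## 2. RESTRICTION PRESERVES UNIMODALITY

### 2.1. The restriction operator

Throughout, a vector $\mathbf x\in\mathbb R^m$ is extended by $x_k=0$ for all integers $k\notin[m]$.

**Definition 2 (Restriction)** *Let $a,b>0$ with $a+2b=1$, and let $m_1=\lceil m/2\rceil$. The restriction $\mathbf y=\mathbf{Rx}\in\mathbb R^{m_1}$ of $\mathbf x\in\mathbb R^m$ is given by*

$$y_i=b\,x_{2i-2}+a\,x_{2i-1}+b\,x_{2i},\qquad i\in[m_1]. \tag{1}$$

For odd $m$, this is the matrix of [1, Eq. (9)] written entrywise. For example, $m=7$ gives

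$$\mathbf R=\begin{bmatrix}a&b&0&0&0&0&0\\0&b&a&b&0&0&0\\0&0&0&b&a&b&0\\0&0&0&0&0&b&a\end{bmatrix}.$$

Even $m$ is allowed too, in which case the last row ends with $(b,a,b)$.

### 2.2. The theorem and its proof

**Theorem 1 ([1, Theorem 1])** *Let $\mathbf R$ be as in Definition 2 and let $\mathbf x\in\mathcal U_+^{m,p}$. Then $\mathbf y=\mathbf{Rx}\in\mathcal N_+^{m_1,q}$ for some $q\in\{\lfloor p/2\rfloor,\lfloor p/2\rfloor+1\}$.*

**Proof** Put $d_k=x_{k+1}-x_{k-1}$. Since $\mathbf x$ is nonnegative with peak $p$, we have $d_k\ge0$ for all $k<p$ and $d_k\le0$ for all $k>p$. Let $q=\lceil p/2\rceil$ if $d_p\ge0$, and $q=\lfloor p/2\rfloor$ otherwise. Then $2q$ either equals $p$ or is one step from $p$ in the direction given by the sign of $d_p$, so

$$d_k\ge0\ \text{ for } k<2q,\qquad d_k\le0\ \text{ for } k>2q. \tag{2}$$

By (1), for $1\le i<m_1$,

$$y_{i+1}-y_i=b\,d_{2i-1}+a\,d_{2i}+b\,d_{2i+1}. \tag{3}$$

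By (2), all three terms are nonnegative if $i<q$, and all three are nonpositive if $i>q$. Finally, $\mathbf y\ge0$, and $q\in[m_1]$ because $p\le m$ and $d_1=x_2\ge0$. Hence $\mathbf y\in\mathcal N_+^{m_1,q}$. □

Since $\mathbf y$ is again Nu, the theorem can be iterated over any number of grids, and applied to a matrix column by column.

**Remark 1 (Weights)** *The proof uses only that the three weights in (1) are nonnegative. They need not be symmetric or sum to one.*

**Remark 2 (Both values of $q$ are needed)** *The vector $(1,1,1,1,1,0,0,0,0)$ and its reversal both lie in $\mathcal U_+^{9,5}$. Their restrictions are $(a+b,\,1,\,a+b,\,0,\,0)$ and its reversal, whose only peaks are $2$ and $4$ respectively. In Theorem 1, the first forces $q=2$ and the second forces $q=3$.*

### 2.3. Comparison with the original proof

The proof in [1] has four steps:

1. Reduce to even $p$ by prepending a zero to $\mathbf x$.
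2. Write $\mathbf R$ as a sum of three scaled sampling matrices.
3. Show that the three sampled vectors are Nu, and locate the peak of each.
4. Add them, using that $\mathcal N_+^{m_1,q}$ is a convex cone.

The three terms of (3) are the increments of those three sampled vectors. They are all taken from the one sequence $(d_k)$, so the single sign pattern (2) replaces the separate study of each vector.

The choice of $q$ removes step 1, which as printed leaves a gap. Prepending a zero exchanges the odd and even entries of $\mathbf x$, so the restriction of $[0,\mathbf x]$ is in general not a shift of $\mathbf{Rx}$. For instance, $(0,0,1,0,0)$ restricts to $(0,a,0)$, whereas $(0,0,0,1,0,0)$ restricts to $(0,b,b)$. Odd $p$ therefore needs an argument, and (2) supplies it.

## 3. CONCLUSION

We proved that the three-point restriction operator of [1] preserves Nu, with the peak location stated there, for both parities of the peak. The two-step differences of a Nu vector change sign only next to its peak, and each increment of the restricted vector is a nonnegative combination of three consecutive such differences. The identifiability statements of [1] are independent of this theorem and are not treated here.
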